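# Limits of statistical control in long MEG/EEG recordings with a time-varying support

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of the desparsified multi-task Lasso for MEG/EEG source imaging assume that the same few sources are active throughout a time window. We ask what a long recording can add when this holds only window by window. Our model has $K$ windows, at most $s$ active sources per window, and Gaussian AR(1) noise with known parameters. A target source is active, with unknown signs, in at least half of the windows, and must be detected with spatial tolerance $\delta$. For every fixed lead field, we prove that the smallest detectable amplitude $a_K$ satisfies
$$D/43\le\liminf_K a_K\sqrt{\log K}\le\limsup_K a_K\sqrt{\log K}\le 5D,$$
where $D\in[0,\infty]$ measures the sidelobes of polynomial spatial filters.

We then identify the rate when the field of the target is separated from the fields of $s$ distant sources. With a fixed support, amplitudes of order $K^{-1/4}$ are detectable. With a changing support, on a finite grid whose distant lead fields span the sensor space, $a_K\asymp K^{-1/(2q)}$ for an even integer $q>s$. If instead the lead field is analytic and algebraic along a path from the target to the distant sources, then $a_K\asymp(\log K)^{-1/2}$, even with a single dipole active at a time. In that case no method improves on window-by-window testing by more than a factor $O(\log K)$ in amplitude.

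## 1 Introduction

Source imaging with magneto- and electroencephalography (M/EEG) recovers brain activity from far fewer sensors than candidate sources. Neighboring sources produce almost the same measurements, so a discovery can only be certified up to some distance. The $\delta$-family-wise error rate ($\delta$-FWER) formalizes this: a discovery is false only if it lies at distance at least $\delta$ from all true activity.

Chevalier et al. (2020) control this error by extending the desparsified Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014) to several time samples, and combining it with clustering and ensembling. Their estimator, ecd-MTLasso, gains power because all samples share one sparse support. Since supports drift, they advise windows of 20 to 50 ms. They leave longer periods open and suggest a sliding window as a simple remedy.

One might hope to do much better than a sliding window. A weak source that returns in thousands of windows carries a large total energy, and each window remains sparse. To our knowledge, existing theory does not say whether this energy can be used. Multi-task inference with many tasks assumes a common support (Bellec and Romon, 2021), and the lower bounds for desparsified inference concern a single regression (Cai and Guo, 2017; Xie and Huang, 2026).

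Our first contribution is a lower bound on the detectable amplitude when the support may change between windows. It is non-asymptotic and holds for every lead field and every procedure. Our second contribution is a family of tests that match it as $K\to\infty$, for a fixed lead field and known noise parameters. At the scale $(\log K)^{-1/2}$, the two bounds agree up to universal constants. Our third contribution is to evaluate the rate on finite grids, on algebraic forward models, and in a spherical model where the dependence on $\delta$ and on the number of channels is explicit.

## 2 Theoretical Background

This section states the model, examines two natural strategies, and gives the general bounds. Proofs are in Appendix A.

### 2.1 Model and notation

Let $\mathcal U$ be a finite or continuous set of sources, and $d(u,u')$ the distance between their positions. Source $u$ has lead field $x(u)\in\mathbb R^n$, normalized so that $\|x(u)\|=1$. We observe
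$$Y=\sum_u x(u)B_{u,\cdot}+E\in\mathbb R^{n\times T}.$$
The rows of $E$ are independent $\mathcal N(0,M)$, where $M_{t,t'}=\sigma^2\rho^{|t-t'|}$ is known and $\rho\in[0,1)$. The $T=KW$ samples form $K$ consecutive windows of length $W\ge3$. **In each window, at most $s\ge1$ rows of $B$ are non-zero.** For $K=1$ and finite $\mathcal U$, this is the model of Chevalier et al. (2020).

Fix a target $u_0$ and write $x_0=x(u_0)$. A source is *far* if $d(u,u_0)\ge\delta$, and we assume that far sources exist. The fields that they can produce in one window form the cone
$$\mathcal C=\Big\{\sum_{i=1}^s b_i\,x(u_i): b_i\in\mathbb R,\ u_i\text{ far}\Big\}.$$
Unless stated otherwise, limits are taken as $K\to\infty$ with the lead field, $s$ and $\delta$ fixed, and constants in $\asymp$ and $O(\cdot)$ may depend on them.

### 2.2 Metrics for sensitivity

Let $H_0$ be the hypothesis that all active sources are far. A procedure that controls the $\delta$-FWER at level $\alpha$ declares $u_0$ active with probability at most $\alpha$ under $H_0$. Lower bounds for tests of $H_0$ therefore apply to all such procedures.

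We use a deliberately favorable alternative. Fix known waveforms $v_1,\dots,v_K\in\mathbb R^T$ with $v_k^\top M^{-1}v_k=1$, where $v_k$ vanishes outside window $k$ and at its two end samples. The alternative $H_1(a)$ states that $\mathbb EY=\sum_k\mu_kv_k^\top$, with
$$\mu_k=\pm a\,x_0\ \text{ in at least }K/2\text{ windows},\qquad \mu_k\in\mathcal C\ \text{ in the others}.$$
Thus the target is alone whenever it is active. Its signs and its active windows are unknown.

An amplitude $a>0$ is *detectable* if some test has worst-case errors under $H_0$ and $H_1(a)$ that sum to at most $1/2$. We denote by $a_K$ the infimum of the detectable amplitudes.

### 2.3 Classical solutions

We will use two assumptions on the lead field.

**(A1)** There is $\theta\in(0,\pi/2)$ such that $|\langle x,x_0\rangle|\le\|x\|\cos\theta$ for all $x\in\mathcal C$.

**(A2)** $x_0=\sum_i\gamma_ix(u_i)$ for finitely many far sources $u_i$. We write $\Lambda=\sum_i|\gamma_i|$.

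A1 says that $s$ far sources cannot imitate the target. A2 says that sufficiently many can, and it holds whenever the far lead fields span $\mathbb R^n$.

A *window-by-window procedure* tests $H_0$ on the data of each window $k$ at a level $\alpha_k$, with $\sum_k\alpha_k\le\alpha$. It rejects if one of these tests does.

**Proposition 2.1.**

*(i) Assume A1. If $H_0$ is restricted to signals with the same $s$ far sources in all windows, an amplitude $O(K^{-1/4})$ is detectable.*

*(ii) Under A1, a window-by-window procedure detects an amplitude $O(\sqrt{\log K})$. Under A2, every such procedure has power at most $\alpha e^{a^2\Lambda^2/2}$ on $H_1(a)$, for every $K$.*

So a fixed support lets evidence accumulate, and a window-by-window procedure accumulates none. The question is where the best procedure lies when the support changes.

### 2.4 A lower bound for all procedures

A desparsified estimator relies on a score vector: a linear form that is large at the target and small on other sources. The relevant objects here are polynomial versions of it. For even $q\ge0$, define the *gain*
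$$G_q=\sup\big\{|P(x_0)|:\ P\text{ a homogeneous polynomial of degree }q,\ \ |P(x)|\le\|x\|^q\text{ on }\mathcal C\big\}.$$
Then $G_q\in[1,\infty]$ and $G_0=1$. The number $1/G_q$ is the lowest sidelobe level of a spatial filter of degree $q$. Set
$$D=\inf\big\{q\,G_q^{-1/q}:\ q\text{ even},\ G_q>2\big\},$$
with $\inf\emptyset=\infty$ and $\infty^{-1/q}=0$. Let $D_r\ge D$ be the same infimum restricted to $q<r$.

**Proposition 2.2.** *For any lead field and any even $r\ge2$, let*
$$\bar a=\frac{\min(r,D_r)}{26\sqrt r}\,(2000K)^{-1/(2r)}.$$
*If $0<a\le\bar a$, every test of level $\alpha$ under $H_0$ has power at most $\alpha+0.08+e^{-K/50}$ at some signal of $H_1(a)$. In particular, $a_K\ge\bar a$ for $K\ge50$.*

The proof draws the far sources afresh in each window. Their law is chosen so that the sensor signal has the same moments, up to order $r-1$, with and without the target.

### 2.5 Tests that attain the bound

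Our main result shows that $D$ governs long recordings, with constants that depend neither on $n$, $s$ and $\delta$ nor on the lead field.

**Proposition 2.3.** *For any lead field,*
$$\frac D{43}\le\liminf_{K\to\infty}a_K\sqrt{\log K}\le\limsup_{K\to\infty}a_K\sqrt{\log K}\le5D.$$

The rate is faster when a filter has no sidelobes. Let $q_*$ be the least even degree of a homogeneous polynomial that vanishes on $\mathcal C$ but not at $x_0$, with $q_*=\infty$ if there is none.

**Proposition 2.4.** *If $q_*<\infty$, then $a_K\asymp K^{-1/(2q_*)}$. If $q_*=\infty$, then $K^\varepsilon a_K\to\infty$ for every $\varepsilon>0$.*

These tests use the waveforms and the form of $H_1(a)$. The logarithmic rate needs neither, and the target need not be alone.

**Proposition 2.5.** *Fix $n$ and $\rho$. There are a constant $C_n$ and a test whose error probability tends to zero as $T\to\infty$, uniformly over $H_0$ and over all signals with*
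$$\frac1T\sum_{t=1}^T\operatorname{dist}(\mathbb EY_{\cdot,t},\mathcal C)^2\ge\frac{C_n\sigma^2}{\log T}.$$

Applied to a fixed finite list of targets, this test has a $\delta$-FWER that tends to zero.

## 3 Examples

We now evaluate these rates for three kinds of forward model.

### 3.1 Finite grids

**Proposition 3.1.** *Let $\mathcal U$ be finite and assume A1 and A2. Then $s<q_*<\infty$. If moreover $x_0^{\otimes\ell}$ lies in the span of $\{x(u)^{\otimes\ell}:u\text{ far}\}$, then $q_*>s\ell$. For every $s$, some design satisfying A1 and A2 has $q_*\in\{s+1,s+2\}$.*

Thus no design satisfying A1 and A2 has a rate faster than $K^{-1/(2s+2)}$, however good its restricted eigenvalues are. For odd $s$, this exponent is attained.

### 3.2 Continuous source spaces

Physical sources are not confined to a grid. We consider the following assumptions.

**(A3)** There is a path $t\mapsto u(t)$ on an open interval $I\ni0$, with $u(0)=u_0$, along which $x(u(t))$ is real-analytic. The source $u(t)$ is far for all $t$ in a compact interval $J\subset I$ of positive length.

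**(A4)** Along this path, each coordinate of $x(u(t))$ is an algebraic function of $t$.

The spherical MEG formula (Sarvas, 1987) is algebraic in the dipole position. So are collocation boundary element models with sensors represented by finitely many points (Mosher et al., 1999), because they are fixed linear combinations of free-space dipole fields. Normalization preserves algebraicity. For these models, A3 and A4 hold on any segment of parallel dipoles inside the brain compartment that extends from $u_0$ into the far region, provided that the field does not vanish on it.

**Proposition 3.2.** *Let $s\ge1$ be arbitrary.*

*(i) Under A3, $q_*=\infty$, so no polynomial rate is attainable.*

*(ii) Under A3 and A4, $D>0$. Under A1, $D\le6/\theta$. Hence, under all three,*
$$a_K\asymp(\log K)^{-1/2}.$$

*(iii) Assume A3, A4, and $d(u(t),u_0)\ge c|t|$ near $t=0$ for some $c>0$. Then $D\ge c'/\delta$ for all small $\delta$. Consequently, for fixed $a$ and large $K$, detecting amplitude $a$ requires*
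$$\delta\ge\frac{c''}{a\sqrt{\log K}}.$$
*The constants $c',c''>0$ do not depend on $a$, $\delta$ or $K$.*

The case $s=1$ deserves emphasis. At most one dipole is active at any time, and under A1 a single noiseless window with the target active would reveal it. With noise, the number of windows needed is nevertheless exponential in $1/a^2$.

### 3.3 A spherical model

Let $\mathcal U$ be the unit sphere with its angular distance, and let $\mathcal Y_{lm}$ be real orthonormal spherical harmonics. Take
$$x(u)=\big(c_l\,\mathcal Y_{lm}(u)\big)_{1\le l\le L,\ |m|\le l},$$
with non-zero $c_l$ scaled so that $\|x(u)\|=1$. This describes radial dipoles at constant depth in a spherical head, when the scalp potential is observed through its first $n=L(L+2)$ harmonic coefficients.

**Proposition 3.3.** *Let $s=1$, $L\ge2$, $0<\delta<\pi$, and $\lambda=2L\operatorname{arsinh}(\tan(\delta/2))$. Then $G_q=\cosh(q\lambda)$ for all even $q$, and*
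$$\frac1{2\sinh\lambda}\le D\le\frac4{\sinh\lambda}.$$

For small $\delta$, we have $\lambda\approx L\delta$. Up to universal constants, the long-run threshold is $1/(\sinh\lambda\,\sqrt{\log K})$. It falls exponentially with $\delta\sqrt n$ once this quantity exceeds one, and only logarithmically with the duration.

### 3.4 Summary, guidelines and limitations

**Summary.** Under A1, the rates are as follows.

| Support | Source space | Detectable amplitude |
|---|---|---|
| Fixed | Any | $O(K^{-1/4})$ |
| Changing | Finite, with A2 | $\asymp K^{-1/(2q_*)}$, $q_*>s$ |
| Changing | Analytic (A3) | Slower than every power of $K$ |
| Changing | Algebraic (A3, A4) | $\asymp(\log K)^{-1/2}$ |

In the last row, the best procedure improves on the best window-by-window procedure by a factor between the orders $\sqrt{\log K}$ and $\log K$. This follows from Proposition 2.1, since A3 implies A2 by analytic continuation.

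**Guidelines.** A method that promises a polynomial gain from long recordings in these continuous models must assume more than sparsity in each window. A grid restores a polynomial rate, but its exponent can be tiny. With $s=30$, roughly the number of dipoles simulated by Chevalier et al. (2020), it is at most $1/64$.

**Limitations.** The upper bounds are asymptotic, and the duration at which they apply depends on the lead field. The tests serve to establish sharpness and are not proposed for practical use. The lower bound concerns worst-case far activity, so a restrictive model of background activity could evade it. We do not determine the exact rate for analytic lead fields that are not algebraic.

## 4 Conclusion

The benefit of time in multi-task source imaging depends on the support being shared across time. Under the separation assumption A1, letting the support change between windows slows the rate from $K^{-1/4}$ to at best $K^{-1/(2s+2)}$ on underdetermined grids, and to $(\log K)^{-1/2}$ for algebraic lead fields. In the latter case, testing window by window is within a logarithmic factor of optimal.

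## 5 Statement of broader impact

Long recordings are used to search for weak recurrent activity, for instance in epilepsy. Our results show that duration alone may do little to justify a claim about where such activity arises. They are worst-case statements and do not assess any clinical pipeline.

# APPENDIX

## A Proofs

### A.1 Two lemmas

**Lemma A.1.** *Let $y_k=YM^{-1}v_k$. Then $y_k=\mu_k+\xi_k$ with independent $\xi_k\sim\mathcal N(0,I_n)$. Under $H_0$, every $\mu_k$ lies in $\mathcal C$. For signals of the form $\mathbb EY=\sum_k\mu_kv_k^\top$, the means are these $\mu_k$, and $(y_k)_k$ is sufficient.*

*Proof.* The matrix $M^{-1}$ is tridiagonal, so $M^{-1}v_k$ is supported in window $k$. This gives $v_l^\top M^{-1}v_k=\mathbf 1_{k=l}$, and with it the claims on the noise and the means. For the last family of signals, the likelihood ratio against $B=0$ is $\exp\sum_k(\langle\mu_k,y_k\rangle-\|\mu_k\|^2/2)$. ∎

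Let $\varphi$ be the density of $\xi\sim\mathcal N(0,I_n)$.

**Lemma A.2.** *For $R\ge1$ there is a Schwartz function $h_R$ with*
$$N_R:=\int(1+\|z\|)\,|h_R(z)|\,dz\le e^{(1+o(1))R^2/2}\qquad(R\to\infty)$$
*and the following property. If $F$ is continuous, grows at most polynomially, and has Fourier transform supported in the ball of radius $R$, then $f=F*h_R$ satisfies $\mathbb Ef(\mu+\xi)=F(\mu)$ for all $\mu$.*

*Proof.* Take a smooth radial $\chi_R$ equal to $1$ on the ball of radius $R+1$ and to $0$ outside radius $R+2$, with derivatives bounded uniformly in $R$. Define $\hat h_R(w)=\chi_R(w)e^{\|w\|^2/2}$. Then $\hat h_R\hat\varphi=1$ near the support of $\hat F$, so $F*h_R*\varphi=F$. Moreover, with constants depending only on $n$,
$$(1+\|z\|)^{n+2}|h_R(z)|\le C\max_{|\beta|\le n+2}\|\partial^\beta\hat h_R\|_1\le C'R^{2n+2}e^{(R+2)^2/2}.$$
Integrating gives the bound on $N_R$. ∎

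### A.2 Proof of Proposition 2.1

(i) Collect the vectors of Lemma A.1 into $n\times K$ matrices $\mathbf y=\boldsymbol\mu+\Xi$. Let
$$S=\inf_V\ \max_{w\perp V,\ \|w\|=1}\|w^\top\mathbf y\|^2-K,$$
where $V$ ranges over spans of $s$ far lead fields. Put $Z=\|\Xi\Xi^\top-KI_n\|_F$, so that $\mathbb EZ^2=n(n+1)K$. Under the restricted null, $S\le Z$.

Under $H_1(a)$, choose $w$ along the projection of $x_0$ on $V^\perp$. By A1, $\|w^\top\boldsymbol\mu\|^2\ge Ka^2\sin^2\theta/2$. Let $\Pi$ be the projector on the row space of $\boldsymbol\mu$. The cross term satisfies
$$2w^\top\Xi\boldsymbol\mu^\top w\ge-\tfrac12\|w^\top\boldsymbol\mu\|^2-2\|\Xi\Pi\|_F^2.$$
Hence $S\ge Ka^2\sin^2\theta/4-2\|\Xi\Pi\|_F^2-Z$, with $\mathbb E\|\Xi\Pi\|_F^2\le n^2$. By Markov's inequality, thresholding $S$ at a large multiple of $\sqrt K$ detects $a=CK^{-1/4}$ for large enough $C$.

(ii) Reject in window $k$ if $\operatorname{dist}(y_k,\mathcal C)>t:=\sqrt n+\sqrt{2\log(K/\alpha)}$. Gaussian concentration gives $\mathbb P(\|\xi_k\|>t)\le\alpha/K$. So the level is at most $\alpha$, and under A1 the power is at least $1-\alpha$ once $a\sin\theta>2t$. Take $\alpha=1/4$.

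Now assume A2, and let $\psi_k$ be any test of level $\alpha_k$ on window $k$. Write $\mathbb E_\mu$ for expectation when $\mu_k=\mu$, and set $z_i=\Lambda\operatorname{sign}(\gamma_i)x(u_i)\in\mathcal C$. Since $x_0=\sum_i(|\gamma_i|/\Lambda)z_i$, Jensen's inequality gives
$$\mathbb E_{\pm ax_0}\psi_k\le\mathbb E_0\big[\psi_ke^{\pm a\langle y_k,x_0\rangle}\big]\le e^{a^2\Lambda^2/2}\sum_i\frac{|\gamma_i|}\Lambda\,\mathbb E_{\pm az_i}\psi_k\le e^{a^2\Lambda^2/2}\alpha_k.$$
Windows without the target reject with probability at most $\alpha_k$. Sum over $k$. ∎

### A.3 Proof of Proposition 2.2

Put $m=\min(r,D_r)$, which we may assume positive, and define $A>0$ by
$$A^2=\frac r{2e}(2000K)^{-1/r}.$$
Since $4e\sqrt{2e}<26$, the condition $a\le\bar a$ gives $era/A\le m/4$. In particular $a\le A$. Let $\mathcal C_A=\{\mu\in\mathcal C:\|\mu\|\le A\}$.

**Step 1: an extrapolation inequality.** We claim that every even polynomial $P$ of degree less than $r$ with $|P|\le1$ on $\mathcal C_A$ satisfies
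$$|P(ax_0)|\le32/15.\tag{1}$$

Write $P=\sum_qP_q$ as a sum of homogeneous parts of even degree. Fix a unit vector $x\in\mathcal C$. The polynomial $p(t)=P(tAx)$ is bounded by $1$ on $[-1,1]$. Bernstein's lemma gives $|p(z)|\le|w|^r$ for $z=(w+w^{-1})/2$ with $|w|\ge1$. As $|z|\ge\sinh\log|w|\ge\log|w|$, we obtain $|p(z)|\le e^{r|z|}$. Cauchy's estimate on the circle $|z|=q/r$ then yields, for $q\ge2$,
$$a^q|P_q(x)|\le\Big(\frac{era}{qA}\Big)^q\le\Big(\frac m{4q}\Big)^q.\tag{2}$$

Let $q_0$ be the largest even integer in $[0,r)$ with $G_{q_0}\le2$. For even $q\in(q_0,r)$, the definition of $D_r$ gives $2<G_q\le(q/m)^q$. By (2), $a^q|P_q(x)|\le4^{-q}/G_q$ for all unit $x\in\mathcal C$, and hence $a^q|P_q(x_0)|\le4^{-q}$. Summing over even $q$,
$$\sum_{q>q_0}a^q|P_q(x_0)|\le\frac1{15},\qquad\sum_{q>q_0}a^q|P_q(x)|\le\frac1{30}.$$

We treat the low degrees together by making them homogeneous:
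$$Q(\mu)=\sum_{q\le q_0}a^qP_q(\mu)\,\|\mu\|^{q_0-q}.$$
This is a homogeneous polynomial of degree $q_0$. For unit $x\in\mathcal C$, we have $|Q(x)|\le|P(ax)|+1/30\le31/30$. Since $G_{q_0}\le2$, it follows that $|Q(x_0)|\le31/15$. Adding the high degrees proves (1).

**Step 2: two priors with equal moments.** Let $\Phi(\mu)$ be the vector of all monomials of even degree less than $r$. Let $\mathcal K$ be the convex hull of $\{\pm\Phi(\mu):\mu\in\mathcal C_A\}$. By (1) and the separation theorem, $\frac{15}{32}\Phi(ax_0)$ lies in the closure of $\mathcal K$. The origin is in the relative interior of this symmetric convex set, so $\frac5{11}\Phi(ax_0)\in\mathcal K$.

Thus there is a finitely supported signed measure $\nu=\nu_+-\nu_-$ on $\mathcal C_A$, of total variation at most $11/5$, with $\int\Phi\,d\nu=\Phi(ax_0)$. By symmetrizing, we may take it invariant under $\mu\mapsto-\mu$. The constant monomial shows that $\nu$ has total mass $1$. Hence $\nu_+$ has mass $N\le8/5$, and $\nu_-$ has mass $N-1$.

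Writing $\epsilon_\mu$ for the unit mass at $\mu$, define the probability measures
$$\pi_0=\frac{\epsilon_0}{25}+\frac{24}{25N}\,\nu_+,\qquad\pi_1=\frac{\epsilon_0}{25}+\frac{24}{25N}\Big(\frac{\epsilon_{ax_0}+\epsilon_{-ax_0}}2+\nu_-\Big).$$
Their even moments of order less than $r$ agree by construction, and their odd moments vanish.

Draw $\mu_1,\dots,\mu_K$ independently from $\pi_i$, and use the signal $\sum_k\mu_kv_k^\top$. For $i=0$, this signal belongs to $H_0$. For $i=1$, each window contains the target with probability at least $\frac{24}{25}\cdot\frac58=\frac35$. By Hoeffding's inequality, the signal then belongs to $H_1(a)$ except with probability at most $e^{-K/50}$.

**Step 3: the two mixtures are close.** Let $f_i=\pi_i*\varphi$ and $\Delta=\pi_1-\pi_0$. Since $f_0\ge\varphi/25$,
$$\chi^2(f_1\|f_0)\le25\int\frac{(f_1-f_0)^2}\varphi=25\iint e^{\langle\mu,\mu'\rangle}\,d\Delta(\mu)\,d\Delta(\mu').$$
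In the series of the exponential, the terms of order less than $r$ integrate to zero. The measure $\Delta$ has total variation at most $2$ and is supported in the ball of radius $A$. Using $q!\ge(q/e)^q$ and $eA^2/r\le1/2$, we get
$$\chi^2(f_1\|f_0)\le100\sum_{q\ge r}\frac{A^{2q}}{q!}\le200\Big(\frac{eA^2}r\Big)^r\le\frac1{40K}.$$
By Lemma A.1 and tensorization, the two mixture laws of $Y$ are at total variation distance at most $\frac12(e^{1/40}-1)^{1/2}<0.08$. The power bound follows.

For $K\ge50$, the two worst-case errors of any test therefore sum to at least $0.92-e^{-1}>1/2$, so $a$ is not detectable. ∎

### A.4 Proof of Proposition 2.3

For the lower bound, apply Proposition 2.2 with an even $r=\log K+O(1)$. Then $(2000K)^{-1/(2r)}\to e^{-1/2}$, while $D_r\ge D$ and $26\sqrt e<43$.

For the upper bound, assume $D<\infty$. Fix an even $q$ and a number $G$ with $2<G<G_q$. Choose $P$ homogeneous of degree $q$, with $|P(x)|\le\|x\|^q$ on $\mathcal C$ and $P(x_0)=G$. Set $R=0.9\sqrt{\log K}$, $\omega=R/(2q)$, and
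$$F(\mu)=P(\mu)^2\Big(\frac{\sin(\omega\|\mu\|)}{\|\mu\|}\Big)^{2q}.$$
Then $0\le F\le\max_{\|x\|=1}P(x)^2$ everywhere, and $F\le1$ on $\mathcal C$.

The function $\sin(\omega\|\mu\|)/\|\mu\|$ extends to the entire function $\int_0^\omega\cos\big(t(\sum_iz_i^2)^{1/2}\big)dt$ on $\mathbb C^n$. Its modulus is at most $\omega e^{\omega\|\operatorname{Im}z\|}$, because $|\operatorname{Im}(\sum_iz_i^2)^{1/2}|\le\|\operatorname{Im}z\|$. By the Paley–Wiener–Schwartz theorem, $\hat F$ is supported in the ball of radius $2q\omega=R$.

Let $f=F*h_R$ and $S=K^{-1}\sum_kf(y_k)$. By Lemma A.2, uniformly over all signals,
$$\mathbb ES=\frac1K\sum_kF(\mu_k),\qquad\operatorname{Var}S\le\frac{\|F\|_\infty^2N_R^2}K\le K^{-0.19+o(1)}.$$
Take $a=\omega^{-1}\arcsin\big((2/G)^{1/q}\big)$, so that $F(\pm ax_0)=4$. Then $\mathbb ES\le1$ under $H_0$ and $\mathbb ES\ge2$ under $H_1(a)$. The test that rejects when $S>3/2$ has vanishing errors. For large $K$, using $\arcsin t\le\pi t/2$,
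$$a_K\sqrt{\log K}\le\frac{\sqrt2\,\pi}{0.9}\,qG^{-1/q}\le5qG^{-1/q}.$$
Take the limit superior, let $G\uparrow G_q$, and minimize over $q$. ∎

### A.5 Proof of Proposition 2.4

In finite dimension, a linear functional is bounded by a multiple of a seminorm as soon as it vanishes on the kernel of that seminorm. Hence $G_q<\infty$ for even $q<q_*$, and $D_r>0$ for every finite even $r\le q_*$. Proposition 2.2 gives $a_K\ge c_rK^{-1/(2r)}$ for these $r$ and $K\ge50$, with $c_r>0$. This proves both lower bounds.

Suppose now that $q=q_*<\infty$. Take $P$ homogeneous of degree $q$, vanishing on $\mathcal C$, with $P(x_0)=1$. The Fourier transform of $F(\mu)=P(\mu)e^{-\|\mu\|^2/4}$ is a polynomial times $e^{-\|w\|^2}$. So $F=f*\varphi$ for a Schwartz function $f$.

The statistic $K^{-1}\sum_kf(y_k)$ has mean zero under $H_0$, and mean at least $a^q/3$ under $H_1(a)$ when $a\le1$. Its variance is at most $\|f\|_\infty^2/K$. By Chebyshev's inequality, $a=CK^{-1/(2q)}$ is detectable for a large constant $C$ and all large $K$. ∎

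### A.6 Proof of Proposition 2.5

Rescale so that $\sigma=1$. Fix a Schwartz probability density $\zeta$ on $\mathbb R^n$ whose Fourier transform is supported in the unit ball, and let $\tau^2=\int\|z\|^2\zeta(z)dz$. Set
$$R^2=\tfrac12\log T,\quad\zeta_R(z)=R^n\zeta(Rz),\quad g=\operatorname{dist}(\cdot,\mathcal C),\quad F=g^2*\zeta_R,\quad f=F*h_R.$$
Since $g$ is 1-Lipschitz, $F\le\tau^2/R^2$ on $\mathcal C$, and $F\ge g^2/2-\tau^2/R^2$ everywhere. For the same reason, $\|\nabla f(y)\|\le C(1+g(y))N_R$.

Let $S=T^{-1}\sum_tf(Y_{\cdot,t})$ and $\bar g^2=T^{-1}\sum_tg(\mathbb EY_{\cdot,t})^2$. Lemma A.2 gives $\mathbb ES=T^{-1}\sum_tF(\mathbb EY_{\cdot,t})$. The Gaussian Poincaré inequality, together with $\|M\|_{\rm op}\le(1+\rho)/(1-\rho)$, gives
$$\operatorname{Var}S\le\frac{\|M\|_{\rm op}}{T^2}\sum_t\mathbb E\|\nabla f(Y_{\cdot,t})\|^2\le T^{-1/2+o(1)}(1+\bar g^2).$$

Reject when $S>2\tau^2/R^2$. Under $H_0$, we have $\bar g=0$, and $\mathbb ES$ is below the threshold by at least $\tau^2/R^2$. If $\bar g^2\ge8\tau^2/R^2$, it is above the threshold by at least $\bar g^2/8$. Chebyshev's inequality concludes, with $C_n=16\tau^2$. ∎

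### A.7 Proof of Proposition 3.1

The cone $\mathcal C$ is a finite union of subspaces, and by A1 none contains $x_0$. For each of them, pick a linear form that vanishes on it but not at $x_0$. The product of the squares of these forms shows that $q_*<\infty$.

Assume the tensor condition for some $\ell\ge1$; A2 is the case $\ell=1$. Contracting it with $x_0$ shows that it also holds for every smaller order. Let $P$ be homogeneous of degree $q\le s\ell$ and vanish on $\mathcal C$, and let $\tilde P$ be the associated symmetric linear form on tensors of order $q$.

Write $q=\ell_1+\dots+\ell_s$ with $0\le\ell_i\le\ell$. For any far $u_1,\dots,u_s$, the polynomial $b\mapsto P(\sum_ib_ix(u_i))$ is zero. Its coefficient of $\prod_ib_i^{\ell_i}$ gives
$$\tilde P\big(x(u_1)^{\otimes\ell_1}\otimes\dots\otimes x(u_s)^{\otimes\ell_s}\big)=0.$$
By linearity, we may replace each factor in turn by $x_0^{\otimes\ell_i}$. Thus $P(x_0)=0$, which proves $q_*>s\ell$.

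For the example, take $n\ge s+2$, the canonical basis as far lead fields, and $x_0=(1,\dots,1)/\sqrt n$. Let $q$ be the even element of $\{s+1,s+2\}$. The product of the first $q$ coordinates vanishes on $\mathcal C$ but not at $x_0$. ∎

### A.8 Proof of Proposition 3.2

(i) If $P$ vanishes on $\mathcal C$, the analytic function $P(x(u(t)))$ vanishes on $J$. It therefore vanishes at $t=0$.

(ii) Under A3 and A4, the coordinates of $x(u(t))$ generate a finite extension of $\mathbb C(t)$. They are therefore meromorphic functions on a compact connected Riemann surface $\mathcal S$. A complex neighborhood $\Omega$ of $I$ on which they are holomorphic embeds in $\mathcal S$. Let $p_1,\dots,p_j\notin\Omega$ be their poles, all of order at most $N$.

The complement of the arc $J$ in $\mathcal S$ has Green functions $g(\cdot,p_i)$, which extend continuously by zero to $J$. Put $H=N\sum_ig(\cdot,p_i)$.

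Let $P$ be admissible in the definition of $G_q$, and let $f=P\circ x$ on $\mathcal S$. Then $|f|\le1$ on $J$, and the poles of $f$ are among the $p_i$, with order at most $qN$. So $\log|f|-qH$ is bounded above near each $p_i$ and extends subharmonically to $\mathcal S\setminus J$. The maximum principle gives
$$|f|\le e^{qH}.\tag{3}$$
Hence $G_q\le e^{qH(0)}$ and $D\ge2e^{-H(0)}>0$.

Under A1, let $\mathrm{Ch}_q$ be the Chebyshev polynomial of even degree $q$, and set
$$P(\mu)=\|\mu\|^q\,\mathrm{Ch}_q\Big(\frac{\langle\mu,x_0\rangle}{\|\mu\|\cos\theta}\Big).$$
This is an admissible homogeneous polynomial. Since $1/\cos\theta\ge\cosh\theta$, we get $G_q\ge\cosh(q\theta)$. The least even $q\ge2/\theta$ thus has $G_q>2$, and $D\le q\le2+2/\theta\le6/\theta$. Proposition 2.3 now gives the rate.

(iii) Choose $t_0>0$ such that $\Omega$ contains the disc $|t|\le t_0$ and $d(u(t),u_0)\ge c|t|$ on $[-t_0,t_0]$. For $\delta\le ct_0/2$, we can take $J=[t_0/2,t_0]$. Then (3) gives $|f|\le e^{qH_0}$ on the disc, with $H_0>0$ independent of $\delta$. In addition, $|f|\le1$ on the two real slits $\delta/c\le|t|\le t_0$.

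In the unit disc slit along $[b,1]$, the harmonic measure of the slit at the origin is $\frac2\pi\arcsin\frac{1-b}{1+b}$. The map $t\mapsto(t/t_0)^2$ therefore shows that, in our doubly slit disc, the circle has harmonic measure $\frac4\pi\arctan\frac{\delta}{ct_0}$ at the origin. The two-constants theorem (Ransford, 1995) gives
$$\log G_q\le C_0q\delta,\qquad C_0=\frac{4H_0}{\pi ct_0}.$$
So $G_q>2$ forces $q>\log2/(C_0\delta)$. As $G_q^{1/q}\le e^{H_0}$, we obtain $D\ge c'/\delta$.

Finally, Proposition 2.2 with $r=\log K+O(1)$ gives, for large $K$ and uniformly in $\delta\le ct_0/2$,
$$a_K\ge\frac{\min(\log K,\ c'/\delta)}{50\sqrt{\log K}}.$$
For fixed $a$ and large $K$, the inequality $a\ge a_K$ forces $\delta\ge c'/(50a\sqrt{\log K})$. Any $\delta>ct_0/2$ satisfies this bound as well once $K$ is large. ∎

### A.9 Proof of Proposition 3.3

Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$, and $\mathcal P_N=\bigoplus_{l\le N}\mathcal H_l$ the polynomials of degree at most $N$ on the sphere. Quadratic forms in $x(u)$ make up a rotation-invariant subspace of $\mathcal P_{2L}$. This subspace contains a non-zero element of each $\mathcal H_l$ with $l\le2L$:

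- For $l=0$, take $\sum_iu_i^2=1$.
- For $l=1$, take $\sum_iu_i\,(u_iu_1-\mathbf 1_{i=1}/3)=2u_1/3$, which uses $L\ge2$.
- For $2\le l\le2L$, take the real part of $(u_1+\mathrm iu_2)^{l'}(u_1+\mathrm iu_2)^{l-l'}$, with both exponents in $[1,L]$.

Each $\mathcal H_l$ is irreducible, so the subspace is all of $\mathcal P_{2L}$. Taking products, the forms of even degree $q$ in $x(u)$ give exactly $\mathcal P_{qL}$.

Thus $G_q$ is the largest value at $u_0$ of an element of $\mathcal P_{qL}$ bounded by $1$ in absolute value on the far region. Averaging over rotations about $u_0$ reduces this to polynomials of degree at most $qL$ in $\langle u,u_0\rangle$ that are bounded by $1$ on $[-1,\cos\delta]$. The extremal property of Chebyshev polynomials gives
$$G_q=\mathrm{Ch}_{qL}\Big(\frac{3-\cos\delta}{1+\cos\delta}\Big)=\mathrm{Ch}_{qL}\big(1+2\tan^2(\delta/2)\big)=\cosh(q\lambda).$$

Let $b=e^{-\lambda}\max(2,1/\lambda)$. For $q\ge2$ we have $e^\lambda/\sqrt2\le G_q^{1/q}\le e^\lambda$. Since $1<\operatorname{arcosh}2<1.32$, the least even $q$ with $G_q>2$ lies between $\max(2,1/\lambda)$ and $2+1.32/\lambda$. Hence $b\le D\le4b$.

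Lastly, the inequalities $\max(1,1/t)\le(1-e^{-t})^{-1}\le1+1/t$ at $t=2\lambda$ give $b\le1/\sinh\lambda\le2b$. The result follows. ∎

## B Related Work

- **Inference with spatial tolerance.** The noise model and the $\delta$-FWER are taken from Chevalier et al. (2020, 2021). These works prove error control for a fixed support and give no lower bounds on sensitivity.
- **Incidental parameters.** The far sources of each window are incidental parameters in the sense of Neyman and Scott (1948). The test of Proposition 2.4 is an instance of functional differencing (Bonhomme, 2012). That of Proposition 2.3 is close in spirit to its approximate version (Dhaene and Weidner, 2023).
- **Moment matching.** The duality and the $\chi^2$ computation in Steps 2 and 3 of Appendix A.3 follow Lepski et al. (1999) and Cai and Low (2011). The principle that the first informative moment sets the rate is familiar from orbit recovery (Bandeira et al., 2023). Our additions are inequality (1), the matching band-limited test, and the resulting characterization by $D$.
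- **Deconvolution.** Logarithmic rates are classical for Gaussian deconvolution (Fan, 1991), and Proposition 2.5 adapts the smoothing argument of Dedecker and Michel (2013). The classical lower bounds are free to choose the mixing laws. Here the null law must lie on a prescribed cone, typically of high codimension, and Proposition 3.1 shows that the rate is then not always logarithmic.
- **Extremal polynomials.** The gains $G_q$ are finite-degree versions of the homogeneous extremal function of Siciak (1962). Inequality (3) is the Bernstein–Walsh inequality on an algebraic curve; see Sadullaev (1982) for varieties. Minimizing sidelobes with Chebyshev polynomials goes back to Dolph (1946).
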